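\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\newcommand{\ex}[1]{\mathbb{E}\left[ #1 \right]}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\inner}[2]{\langle #1, #2 \rangle}
\newcommand{\ind}[1]{\,\mathcal{I}(#1)}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\UU}{\mathbf{U}}
\newcommand{\pp}{\mathbf{p}}
\newcommand{\ppi}{\boldsymbol{\pi}}
\newcommand{\T}{\mathcal{T}}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem*{conditionA}{Condition A}

\begin{document}

\title{Heavy-traffic Delay Optimality in Pull-based Load Balancing Systems:
A Short Proof without the Logarithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a discrete-time load balancing system with a fixed number of servers.
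Arrivals go to a random queue shorter than a threshold $r$ when one exists, and to a random queue otherwise, with probabilities proportional to the service rates.
Let $\epsilon$ be the spare capacity.
Zhou, Tan and Shroff proved that this policy is heavy-traffic delay optimal in steady state if $r\ge K\log(1/\epsilon)$ for a suitable constant $K$ and $r=o(1/\epsilon)$, which is a version of a conjecture of Kelly and Laws.
We give a short, self-contained proof that needs only $r\to\infty$ and $r=o(1/\epsilon)$.
It therefore also disproves their conjecture that logarithmic growth is necessary.
For bounded arrivals and services, the proof consists of three elementary drift computations and uses no state-space collapse or tail bound.
We also give a short proof of their necessary condition for identical servers, and extend both results to distributions with exponential tails.
\end{abstract}

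\section{Introduction}

A dispatcher receives tasks at rate $\lambda_\Sigma$ and must assign them at once to $N$ servers, each of which has its own queue and service rate $\mu_n$.
Such a system can do no better than one server that owns the whole capacity $\mu_\Sigma=\sum_n\mu_n$.
A policy is called heavy-traffic delay optimal if its mean delay matches that of this pooled server to first order as $\epsilon=\mu_\Sigma-\lambda_\Sigma$ tends to zero.

Pull-based policies aim at this performance with little communication.
Under Join-Below-Threshold (JBT), the dispatcher knows only which queues are shorter than a threshold $r$, and it prefers those queues.
The case $r=1$ is Join-Idle-Queue~\cite{lu}.
The main theorem of Zhou, Tan and Shroff~\cite[Theorem~2]{zts} says that JBT is heavy-traffic delay optimal if $r\ge K\log(1/\epsilon)$ and $r=o(1/\epsilon)$.
Their proof first bounds an exponential moment of the distance from the queue-length vector to a non-convex region.
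This state-space collapse requires projections onto two convex sets, an analysis of the sorted routing probabilities, and a drift theorem of Hajek's type~\cite{hajek}.
It is then combined with a second-moment bound through the Cauchy--Schwarz and Chernoff inequalities, and its exponent determines $K$.

We show that these steps can be avoided. Our contributions are as follows.
\begin{itemize}
\item For bounded arrivals and services, and servers that may be heterogeneous, JBT is heavy-traffic delay optimal whenever $r\to\infty$ and $r=o(1/\epsilon)$ (Theorem~\ref{thm:suff}).
This contains the theorem of~\cite{zts}, whatever the value of $K$.
It also refutes the conjecture in \cite[Section~6]{zts} that the threshold has to grow logarithmically.
\item Two of the three test functions in the proof are the usual quadratics, on which the proof in~\cite{zts} also rests.
The third is the excess of the long queues times the squared deficit of one short queue.
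One pathwise inequality for it (Proposition~\ref{prop:key}) replaces the whole collapse argument.
\item The two quadratics also lead to a short proof of the necessary condition of~\cite{zts} for $N\ge2$ identical servers (Theorem~\ref{thm:nec}).
As in~\cite{zts}, the part about constant thresholds uses that slots without arrivals have probability bounded away from zero.
Both theorems extend to exponential tails (Theorem~\ref{thm:gen}).
\end{itemize}

\subsection{Related Work}

Resource pooling under dynamic routing was first studied through diffusion limits~\cite{fs}.
Kelly and Laws~\cite{kl} conjectured that a logarithmic threshold achieves it for two exponential servers.
Logarithmic thresholds also appear in the asymmetric routing model of Teh and Ward~\cite{tw}, the scheduling model of Bell and Williams~\cite{bw}, and the safety-stock policies of Meyn~\cite{meyn}.
The closest work is~\cite{zts}, which proves a steady-state, discrete-time version of the Kelly--Laws conjecture for any fixed $N$.
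We treat that same version and make no claim about diffusion limits.
We know of no other proof of it.

Our framework is the drift method of Eryilmaz and Srikant~\cite{es}, which goes back to Kingman~\cite{kingman}.
The reduction of delay optimality to the product of queue length and unused service (Lemma~\ref{lem:identity}) comes from \cite{es,flex}.
The stability argument in Lemma~\ref{lem:stable} is that of~\cite{zts}, except that we keep a negative term which is discarded there.
The proof of Theorem~\ref{thm:nec}(1) takes two ideas from~\cite{zts}: balancing unused service against the gain over random routing, and emptying a queue by a run of slots without arrivals.

In a different regime, where the number of identical exponential servers grows, You~\cite{you} uses a cubic potential and a product identity to bound occupancy weighted by idleness.
That approach is related in spirit to Proposition~\ref{prop:key}.

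\subsection{Notations}

We write $\inner{\cdot}{\cdot}$ and $\norm{\cdot}$ for the Euclidean inner product and norm, $\mathcal I(\cdot)$ for an indicator, $x^+=\max(x,0)$, $x\wedge y=\min(x,y)$ and $\mathcal N=\{1,\dots,N\}$.
The subscript $\Sigma$ means a sum over the servers.
A prime marks the value in the next time-slot.
The letter $C$ stands for constants that depend on neither $\epsilon$ nor $r$.

\section{System Model and Preliminaries}

\subsection{System model}

The model is that of~\cite{zts}. Time is slotted, and there are $N\ge2$ servers with unlimited buffers.
(For $N=1$, optimality is immediate from Lemma~\ref{lem:identity}, since then $\T=0$.)

\subsubsection{Arrival and Service}

In slot $t$, a batch of $A_\Sigma(t)$ tasks arrives and server $n$ offers $S_n(t)$ units of service.
These $N+1$ sequences are mutually independent, and each is i.i.d.\ with values in the nonnegative integers.
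The law of $S_n$ is fixed, with mean $\mu_n>0$ and variance $\nu_n^2$.
The law of $A_\Sigma$ depends on $\epsilon\in(0,\mu_\Sigma)$.
It has mean $\lambda_\Sigma=\mu_\Sigma-\epsilon$ and an atom at zero, and its variance $\sigma_\epsilon^2$ converges to $\sigma^2$ as $\epsilon\downarrow0$. Put
\[
\zeta_\epsilon=\sigma_\epsilon^2+\sum_n\nu_n^2,\qquad
\zeta=\sigma^2+\sum_n\nu_n^2,\qquad
\mu_{\min}=\min_n\mu_n,\qquad \pi_n=\frac{\mu_n}{\mu_\Sigma}.
\]
Except in Section~\ref{sec:gen} and the appendix, we assume finite support: $A_\Sigma\le b$ and $S_\Sigma\le b$ for a constant $b$ independent of $\epsilon$.

\subsubsection{Queue Dynamics}

The whole batch joins one queue.
Let $A_n$ be the number of tasks sent to queue $n$, and let $D_n=A_n-S_n$. The queue lengths evolve by
\begin{equation}\label{eq:dyn}
Q_n'=(Q_n+D_n)^+=Q_n+D_n+U_n .
\end{equation}
The unused service $U_n$ satisfies $0\le U_n\le S_n$ and $Q_n'U_n=0$.
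We write $W=\sum_nQ_n$ for the total number of tasks.

\subsection{Preliminaries}

Queue lengths are integers, so we may take the threshold $r\ge1$ to be an integer.
Let $B=\{n:Q_n<r\}$. As in the analysis of~\cite{zts}, this set is the content of the dispatcher's memory.

\begin{definition}[JBT]
Given $\Q$, and independently of the current batch size and services, the batch is sent to queue $n$ with probability
\[
p_n=\frac{\mu_n\ind{n\in B}}{\sum_{j\in B}\mu_j}\quad\text{if }B\ne\emptyset,
\qquad\qquad p_n=\pi_n\quad\text{if }B=\emptyset .
\]
\end{definition}

Random routing is the policy with $\pp=\ppi$ in every state.
From now on, expectations are taken in steady state, and $r$ may depend on $\epsilon$.

\begin{definition}
A policy is heavy-traffic delay optimal in steady state if $\limsup_{\epsilon\downarrow0}\epsilon\,\ex{W}\le\zeta/2$.
\end{definition}

We measure the gain of JBT over random routing by
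\[
G=\inner{\Q}{\ppi-\pp}=\sum_n(Q_n-r)(\pi_n-p_n).
\]
If $B=\emptyset$ or $B=\mathcal N$, then $G=0$.
In any other state, a term with $n\in B$ is a product of two nonpositive factors, and a term with $n\notin B$ equals $\pi_n(Q_n-r)$. Hence
\begin{equation}\label{eq:G}
\mathcal I(B\ne\emptyset)\sum_n\pi_n(Q_n-r)^+\;\le\;G\;\le\;W\ind{\emptyset\ne B\ne\mathcal N}.
\end{equation}
Moreover, $\ex{D_n\mid\Q}=\lambda_\Sigma p_n-\mu_n$ gives
\begin{equation}\label{eq:QD}
\ex{\inner{\Q}{\D}\mid\Q}=-\epsilon\inner{\ppi}{\Q}-\lambda_\Sigma G .
\end{equation}

\section{Main Results}

\subsection{Stability}

\begin{lemma}\label{lem:stable}
For every $\epsilon$ and $r$, the chain $\Q(t)$ under JBT has a unique stationary distribution, and
\[
\epsilon\,\ex{\inner{\ppi}{\Q}}+\lambda_\Sigma\ex{G}\le b^2 .
\]
\end{lemma}
\begin{proof}See Section~\ref{sec:pf-stable}.\end{proof}

The first term gives the familiar bound $\ex W\le C/\epsilon$.
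The second term is the one that matters here.
By~\eqref{eq:G}, it says that the excess over the threshold, counted only while some queue is below the threshold, has bounded mean in heavy traffic.

\subsection{Necessary condition}

\begin{theorem}\label{thm:nec}
Suppose that the servers are identical, and let $R=\bigl(N\zeta+(N-1)\mu_\Sigma^2\bigr)/2$.
Under random routing, $\epsilon\,\ex W\to R>\zeta/2$. Under JBT the following hold.
\begin{enumerate}[(1)]
\item If $r$ is constant and $\mathbb P(A_\Sigma=0)$ is bounded away from zero as $\epsilon\downarrow0$, then
\[
\frac\zeta2<\liminf_{\epsilon\downarrow0}\epsilon\,\ex W\le\limsup_{\epsilon\downarrow0}\epsilon\,\ex W<R .
\]
\item If $\epsilon r\to\infty$, then $\epsilon\,\ex W\to R$.
\end{enumerate}
\end{theorem}
\begin{proof}See Section~\ref{sec:pf-nec}.\end{proof}

This is \cite[Theorem~1]{zts}, where part (2) is stated for $r=\epsilon^{-1-\alpha}$ with $\alpha>0$.

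\begin{remark}
The uniform bound on $\mathbb P(A_\Sigma=0)$ enters~\cite{zts} through the constant $\hat p$ in the proof, and it cannot be dropped.
Take $N=2$, $r=1$, $S_1=S_2=1$ and $A_\Sigma\in\{0,2\}$.
Then $W\le1$ in steady state, so $\epsilon\,\ex W\to0=\zeta/2$.
\end{remark}

\subsection{Sufficient condition}

\begin{theorem}\label{thm:suff}
Under JBT, if $\epsilon\le\mu_{\min}$ and $r>b$, then
\begin{equation}\label{eq:main}
\epsilon\,\ex W\le\frac{\zeta_\epsilon+\epsilon^2}{2}+N(r+b)\epsilon+\frac{Nb^4}{\mu_{\min}(r-b)} .
\end{equation}
In particular, JBT is heavy-traffic delay optimal in steady state whenever $r\to\infty$ and $r=o(1/\epsilon)$.
\end{theorem}
\begin{proof}See Section~\ref{sec:pf-suff}.\end{proof}

Every threshold allowed by \cite[Theorem~2]{zts} satisfies these two conditions.
So does $r=\lceil\log\log(1/\epsilon)\rceil$, and thus logarithmic growth is not necessary.

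Delay is lost when one server idles while other queues are long.
The key step compares this loss with the quantity that Lemma~\ref{lem:stable} already controls.

\begin{proposition}\label{prop:key}
Let $\epsilon\le\mu_{\min}$, $r>b$ and $X=\sum_n(Q_n-r-b)^+$. Under JBT, every server $i$ satisfies
\[
2(r-b)\,\ex{X'U_i}\le b^2\,\ex{X\ind{Q_i<r}} .
\]
\end{proposition}
\begin{proof}See Section~\ref{sec:pf-key}.\end{proof}

The proposition uses two features of the policy.
While queue $i$ is below the threshold, the excess $X$ cannot grow.
If in addition $X>0$, then queue $i$ receives tasks on average at least as fast as it can serve them.

\begin{remark}
In~\cite{zts}, the Cauchy--Schwarz inequality separates the length of the long queues from the event that a server idles.
This costs a factor $1/\epsilon$, which a probability exponentially small in $r$ must absorb, and so the logarithm appears.
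Proposition~\ref{prop:key} keeps the weight $X$ on both sides.
Its right-hand side is bounded, so the modest gain $1/r$ is enough.
\end{remark}

\section{Generalizations}\label{sec:gen}

Section~4 of~\cite{zts} outlines an extension to unbounded distributions under the following condition.

\begin{conditionA}
There are $\theta_0>0$ and $M<\infty$, independent of $\epsilon$, such that $\ex{e^{\theta_0A_\Sigma}}\le M$ and $\ex{e^{\theta_0S_n}}\le M$ for all $n$.
\end{conditionA}

A queue can now empty in one slot from far above the threshold.
This calls for one more estimate, but for no further restriction on the growth of $r$.

\begin{theorem}\label{thm:gen}
Assume Condition A instead of finite support. Then Theorem~\ref{thm:nec} remains true.
Moreover, there are positive constants $c$, $C$ and $k_0$ such that, under JBT with $\epsilon\le\mu_{\min}/2$ and $r\ge k_0$,
\begin{equation}\label{eq:gen}
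\epsilon\,\ex W\le\frac{\zeta_\epsilon}{2}+C\bigl(\epsilon r+e^{-cr}\bigr).
\end{equation}
Hence $r\to\infty$ and $r=o(1/\epsilon)$ again imply heavy-traffic delay optimality.
\end{theorem}
\begin{proof}See Appendix~\ref{sec:pf-gen}.\end{proof}

A logarithmic threshold remains a good choice for the second-order term.
With $r=\lceil c^{-1}\log(1/\epsilon)\rceil$, the bound~\eqref{eq:gen} gives $\ex W\le\zeta_\epsilon/(2\epsilon)+O(\log(1/\epsilon))$.

\section{Proofs}

The only result we quote is Foster's criterion~\cite{foster}: an irreducible Markov chain on a countable set is positive recurrent if some nonnegative function has finite drift in every state and drift at most $-1$ outside a finite set.
The next two lemmas are standard, and we include their proofs.
Theorem~\ref{thm:suff} does not depend on Section~\ref{sec:pf-nec} or on the appendix.

\begin{lemma}\label{lem:drift}
Let the chain be stationary, and let $V,f,g$ be nonnegative functions of the state.
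\begin{enumerate}[(a)]
\item If $\ex{V'-V\mid\Q}\le g-f$, then $\ex f\le\ex g$.
\item If $V'-V$ is integrable, then $\ex{V'-V}=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
The variable $(V'\wedge m)-(V\wedge m)$ has mean zero.
In (a), its conditional mean is at most $(g-f)\ind{V<m}$, so $\ex{f\ind{V<m}}\le\ex g$.
In (b), it is dominated by $|V'-V|$. Let $m\to\infty$.
\end{proof}

\begin{lemma}\label{lem:identity}
Let the chain be stationary with $\ex W<\infty$, and put $\T=\ex{W'U_\Sigma}$. Then $\ex{U_\Sigma}=\epsilon$ and
\begin{equation}\label{eq:identity}
\epsilon\,\ex W=\frac{\zeta_\epsilon+\epsilon^2-\ex{U_\Sigma^2}}{2}+\T .
\end{equation}
\end{lemma}
\begin{proof}
Since $|W'-W|\le A_\Sigma+S_\Sigma$, Lemma~\ref{lem:drift}(b) applies to $W$ and to $W^2$.
Take expectations in $W'-U_\Sigma=W+D_\Sigma$ and in its square.
The claims follow because $D_\Sigma$ is independent of $W$, with mean $-\epsilon$ and variance $\zeta_\epsilon$.
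\end{proof}

\subsection{Proof of Lemma~\ref{lem:stable}}\label{sec:pf-stable}

By~\eqref{eq:dyn}, $\norm{\Q'}^2=\norm{\Q+\D}^2-\norm{\UU}^2$. With~\eqref{eq:QD}, this gives
\begin{equation}\label{eq:quad}
\ex{\norm{\Q'}^2-\norm{\Q}^2\mid\Q}
=\ex{\norm{\D}^2-\norm{\UU}^2\mid\Q}-2\epsilon\inner{\ppi}{\Q}-2\lambda_\Sigma G .
\end{equation}
Here $\norm{\D}^2\le A_\Sigma^2+S_\Sigma^2\le2b^2$ and $G\ge0$.
Slots without arrivals can lead from any state to $\mathbf 0$, so the chain has exactly one closed communicating class.
That class is positive recurrent by Foster's criterion, and Lemma~\ref{lem:drift}(a) gives the bound. \qed

\subsection{Proof of Theorem~\ref{thm:nec}}\label{sec:pf-nec}

For identical servers, whatever the routing probabilities,
\[
\ex{\norm{\D}^2}=\ex{A_\Sigma^2}-\frac{2\lambda_\Sigma\mu_\Sigma}{N}+\sum_n\ex{S_n^2}\longrightarrow\frac{2R}{N}.
\]
Also $\ex{\norm{\UU}^2}\le\ex{U_\Sigma^2}\le(\epsilon\,\ex{S_\Sigma^3})^{1/2}\to0$ by the Cauchy--Schwarz inequality.
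By Lemma~\ref{lem:drift}(b), the drift~\eqref{eq:quad} has mean zero.
This and~\eqref{eq:identity} give two expressions for the same quantity:
\begin{equation}\label{eq:balance}
\epsilon\,\ex W=R-N\lambda_\Sigma\ex G+o(1)=\frac\zeta2+\T+o(1).
\end{equation}
Section~\ref{sec:pf-stable} and this computation also apply to random routing, with $G=0$, so its limit is $R$.

\emph{Part (1).}
Since $R>\zeta/2$, by~\eqref{eq:balance} there is no sequence $\epsilon\downarrow0$ along which both $\T$ and $\ex G$ tend to zero.
We show that if one of them tends to zero along a sequence, then so does the other.
Both then have a positive lower limit, and~\eqref{eq:balance} gives the claim.

If $U_\Sigma>0$, then some queue is empty in the next slot. So~\eqref{eq:G} gives
\begin{equation}\label{eq:WG}
W'\le N(G'+r)\quad\text{on }\{U_\Sigma>0\}.
\end{equation}
As $U_\Sigma\le b$, it follows that
\begin{equation}\label{eq:TG}
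\T\le Nb\,\ex G+Nr\epsilon .
\end{equation}

For the other direction, call a slot \emph{quiet} if $A_\Sigma=0$, $S_\Sigma\le b$ and all $S_n\ge1$.
For small $\epsilon$, this has probability at least some constant $\beta>0$.
If $Q_i(0)<k$ and slots $0,\dots,k-1$ are quiet, then $U_i(k-1)\ge1$ and $W(0)\le W(k)+kb$.
By independence and stationarity,
\begin{equation}\label{eq:run}
\beta^k\,\ex{W\ind{Q_i<k}}\le\ex{(W'+kb)\ind{U_i\ge1}} .
\end{equation}
Take $k=r$, sum over $i$ and use~\eqref{eq:G}. This yields $\beta^r\ex G\le\T+rb\epsilon$, as required.

\emph{Part (2).}
The Hessian of $\norm{\mathbf x}^3$ has norm $6\norm{\mathbf x}$, so
\[
\norm{\Q'}^3\le\norm{\Q+\D}^3\le\norm{\Q}^3+3\norm{\Q}\inner{\Q}{\D}+3(\norm{\Q}+\norm{\D})\norm{\D}^2 .
\]
By~\eqref{eq:QD} and Lemma~\ref{lem:drift}(a), $\lambda_\Sigma\ex{\norm{\Q}G}\le C(1+\ex W)\le C/\epsilon$.
By~\eqref{eq:G}, $G>0$ implies $\norm{\Q}\ge r$.
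Hence $\lambda_\Sigma\ex G\le C/(\epsilon r)\to0$, and~\eqref{eq:balance} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:suff}}\label{sec:pf-suff}

Let $X$ be as in Proposition~\ref{prop:key}.
Since $\epsilon\le\mu_{\min}$ and $N\ge2$, we have $\lambda_\Sigma\ge\mu_\Sigma/2$.
So~\eqref{eq:G} and Lemma~\ref{lem:stable} give
\[
\ex{X\ind{Q_i<r}}\le\frac{\mu_\Sigma}{\mu_{\min}}\ex G\le\frac{2b^2}{\mu_{\min}} .
\]
Now $W'\le N(r+b)+X'$ and $\ex{U_\Sigma}=\epsilon$. By Proposition~\ref{prop:key},
\[
\T\le N(r+b)\epsilon+\sum_i\ex{X'U_i}\le N(r+b)\epsilon+\frac{Nb^4}{\mu_{\min}(r-b)} .
\]
Substituting this into~\eqref{eq:identity} proves~\eqref{eq:main}. \qed

\subsection{Proof of Proposition~\ref{prop:key}}\label{sec:pf-key}

Let $Y=(r-b-Q_i)^+$ be the deficit of queue $i$. The test function is $XY^2$.
We claim that, on every sample path,
\begin{equation}\label{eq:path}
X'\bigl((Y')^2+2(r-b)U_i\bigr)\le X\,(Y-D_i)^2\ind{Q_i<r}.
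\end{equation}
If $Q_i\ge r$, then $Q_i'\ge r-b>0$, so $Y'=U_i=0$ and both sides vanish.
If $Q_i<r$, then the batch joins a queue shorter than $r$, which stays below $r+b$.
No other queue grows, so $X'\le X$.
Furthermore $Y'=r-b$ whenever $U_i>0$, and therefore
\[
(Y')^2+2(r-b)U_i\le(Y'+U_i)^2=\bigl((r-b-Q_i-D_i)^+\bigr)^2\le(Y-D_i)^2 .
\]
This proves~\eqref{eq:path}.

Take expectations in~\eqref{eq:path}.
The terms $\ex{X'(Y')^2}$ and $\ex{XY^2\ind{Q_i<r}}=\ex{XY^2}$ are equal by stationarity, and they are at most $r^2\ex W<\infty$.
Cancelling them leaves
\[
2(r-b)\,\ex{X'U_i}\le\ex{X\,(D_i^2-2YD_i)\ind{Q_i<r}} .
\]
When $X>0$ and $Q_i<r$, the set $B$ contains $i$ and omits at least one server. In such a state,
\begin{equation}\label{eq:push}
\ex{D_i\mid\Q}\ge\frac{\lambda_\Sigma\mu_i}{\mu_\Sigma-\mu_{\min}}-\mu_i
=\mu_i\,\frac{\mu_{\min}-\epsilon}{\mu_\Sigma-\mu_{\min}}\ge0 .
\end{equation}
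So the term $-2YD_i$ may be dropped, and $D_i^2\le b^2$ finishes the proof. \qed

\section{Conclusion}

For a fixed number of servers and distributions with finite support or exponential tails, JBT is heavy-traffic delay optimal for every threshold that tends to infinity and is $o(1/\epsilon)$.
The stability computation already bounds the mean excess that is present while some queue is below the threshold.
A product test function then shows that the excess weighted by unused service vanishes as $r$ grows.
We have not treated thresholds of exact order $1/\epsilon$, and we have not determined the heavy-traffic limit for a constant threshold.

\begin{thebibliography}{99}
\bibitem{bw} S.~L. Bell and R.~J. Williams. Dynamic scheduling of a system with two parallel servers in heavy traffic with resource pooling: asymptotic optimality of a threshold policy. \emph{Ann. Appl. Probab.} 11 (2001), 608--649.
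\bibitem{es} A.~Eryilmaz and R.~Srikant. Asymptotically tight steady-state queue length bounds implied by drift conditions. \emph{Queueing Systems} 72 (2012), 311--359.
\bibitem{fs} G.~J. Foschini and J.~Salz. A basic dynamic routing problem and diffusion. \emph{IEEE Trans. Commun.} 26 (1978), 320--327.
\bibitem{foster} F.~G. Foster. On the stochastic matrices associated with certain queuing processes. \emph{Ann. Math. Statist.} 24 (1953), 355--360.
\bibitem{hajek} B.~Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. \emph{Adv. Appl. Probab.} 14 (1982), 502--525.
\bibitem{kl} F.~P. Kelly and C.~N. Laws. Dynamic routing in open queueing networks: Brownian models, cut constraints and resource pooling. \emph{Queueing Systems} 13 (1993), 47--86.
\bibitem{kingman} J.~F.~C. Kingman. Some inequalities for the queue GI/G/1. \emph{Biometrika} 49 (1962), 315--324.
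\bibitem{lu} Y.~Lu, Q.~Xie, G.~Kliot, A.~Geller, J.~R. Larus and A.~Greenberg. Join-Idle-Queue: a novel load balancing algorithm for dynamically scalable web services. \emph{Performance Evaluation} 68 (2011), 1056--1071.
\bibitem{meyn} S.~Meyn. Dynamic safety-stocks for asymptotic optimality in stochastic networks. \emph{Queueing Systems} 50 (2005), 255--297.
\bibitem{tw} Y.-C. Teh and A.~R. Ward. Critical thresholds for dynamic routing in queueing networks. \emph{Queueing Systems} 42 (2002), 297--316.
\bibitem{you} W.~You. Routing information and stationary limits in many-server load balancing. arXiv:2611.19766, 2026.
\bibitem{flex} X.~Zhou, J.~Tan and N.~Shroff. Flexible load balancing with multi-dimensional state-space collapse: throughput and heavy-traffic delay optimality. arXiv:1806.02939, 2018.
\bibitem{zts} X.~Zhou, J.~Tan and N.~Shroff. Heavy-traffic delay optimality in pull-based load balancing systems: necessary and sufficient conditions. arXiv:1808.06911, 2018.
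\end{thebibliography}

\section*{Appendix}
\appendix

\section{Proof of Theorem~\ref{thm:gen}}\label{sec:pf-gen}

Under Condition A, each moment of $A_\Sigma$ and $S_\Sigma$ is bounded uniformly in $\epsilon$.
Lemmas~\ref{lem:stable}--\ref{lem:identity} therefore hold with the same proofs, with $b^2$ replaced by a constant.

Let $\epsilon\le\mu_{\min}/2$.
If $i\in B$ and $B\ne\mathcal N$, then~\eqref{eq:push} gives $\ex{D_i\mid\Q}\ge\mu_{\min}^2/(2\mu_\Sigma)$.
By Taylor's formula, $e^{-\theta D_i}\le1-\theta D_i+\frac12\theta^2(A_\Sigma^2+S_i^2)e^{\theta S_i}$.
So we can fix $\theta\in(0,\theta_0/2]$, independent of $\epsilon$ and $r$, such that
\begin{equation}\label{eq:theta}
\ex{e^{-\theta D_i}\mid\Q}\le1\quad\text{whenever }i\in B\text{ and }B\ne\mathcal N .
\end{equation}
The following estimate controls the states above the threshold.

\begin{lemma}\label{lem:above}
There are constants $k_0$ and $C$ with the following property.
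For all $\ell\ge0$, $k\ge\max(r,k_0)$ and $i\in\mathcal N$, the excess $X=\sum_n(Q_n-\ell)^+$ satisfies
\[
\ex{Xe^{-\theta Q_i}\ind{Q_i\ge k}}\le Ce^{-\theta k/2}\bigl(1+\ex{X\ind{Q_i<k}}\bigr).
\]
\end{lemma}
\begin{proof}
Put $\eta=\theta/2$. By strict convexity, $1-\pi_i+\pi_ie^{-\eta\mu_\Sigma}>e^{-\eta\mu_i}$.
So there are an integer $k_0$ and a number $\gamma>0$ such that, for all $i$,
\[
e^{\eta\,\ex{S_i\wedge k_0}}\bigl(1-\pi_i+\pi_ie^{-\eta\mu_\Sigma}\bigr)\ge1+\gamma .
\]
On $\{Q_i\ge k\}$ we have $p_i\le\pi_i$ and $Q_i'\le Q_i+A_i-(S_i\wedge k_0)$.
Jensen's inequality, applied to $A_\Sigma$ and to $S_i\wedge k_0$, then gives
$\mathbb E[e^{-\eta Q_i'}\mid\Q]\ge(1+\gamma)e^{-\eta Q_i}$ on this event.
Since $X'\ge X-S_\Sigma$, stationarity yields
\[
\ex{Xe^{-\eta Q_i}}=\ex{X'e^{-\eta Q_i'}}\ge(1+\gamma)\,\ex{Xe^{-\eta Q_i}\ind{Q_i\ge k}}-\mu_\Sigma .
\]
Thus $\gamma\,\ex{Xe^{-\eta Q_i}\ind{Q_i\ge k}}\le\mu_\Sigma+\ex{X\ind{Q_i<k}}$.
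Finally, $e^{-\theta Q_i}\le e^{-\eta k}e^{-\eta Q_i}$ when $Q_i\ge k$.
\end{proof}

\emph{The bound~\eqref{eq:gen}.}
Let $r\ge k_0$ and $X=\sum_n(Q_n-2r)^+$. The test function is now $Xe^{-\theta Q_i}$. On every sample path,
\[
X'\le X+(A_\Sigma-r)^++A_\Sigma\ind{Q_i\ge r},\qquad
e^{-\theta Q_i'}+\theta U_i\le e^{-\theta(Q_i+D_i)} .
\]
Multiply these inequalities, take expectations and use stationarity. Since $-D_i\le S_i$, we get
\[
\theta\,\ex{X'U_i}\le\ex{Xe^{-\theta Q_i}(e^{-\theta D_i}-1)}
+\ex{\bigl((A_\Sigma-r)^++A_\Sigma e^{-\theta r}\bigr)e^{\theta S_i}} .
\]
The last term is at most $Ce^{-\theta r}$ by Condition A.
In the first term on the right, the states with $Q_i<r$ contribute at most zero, by~\eqref{eq:theta}.
The other states contribute at most $M\,\ex{Xe^{-\theta Q_i}\ind{Q_i\ge r}}$.
By~\eqref{eq:G} and Lemma~\ref{lem:stable}, $\ex{X\ind{Q_i<r}}\le C$.
So Lemma~\ref{lem:above} with $k=r$ gives $\ex{X'U_i}\le Ce^{-\theta r/2}$.
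Hence $\T\le2Nr\epsilon+Ce^{-\theta r/2}$, and~\eqref{eq:identity} gives~\eqref{eq:gen} with $c=\theta/2$.

\emph{Theorem~\ref{thm:nec}.}
In the definition of a quiet slot, let $b$ be any constant for which $\mathbb P(S_\Sigma\le b,\ \min_nS_n\ge1)>0$.
Then Section~\ref{sec:pf-nec} uses finite support only in~\eqref{eq:TG}.
It remains to show, for constant $r$, that $\T\to0$ along any sequence $\epsilon\downarrow0$ on which $\ex G\to0$.

Along such a sequence, \eqref{eq:WG} and~\eqref{eq:run} give, for every fixed $k$,
\[
\beta^k\,\ex{W\ind{Q_i<k}}\le N\ex G+(Nr+kb)\epsilon\longrightarrow0 .
\]
Lemma~\ref{lem:above} with $\ell=0$ then shows that $\limsup\ex{We^{-\theta Q_i}}\le Ce^{-\theta k/2}$ for all large $k$.
So $\ex{We^{-\theta Q_i}}\to0$.
Since $W'\le W+A_\Sigma$ and $U_i\le(S_i-Q_i)^+\le\theta^{-1}e^{\theta(S_i-Q_i)}$,
\[
\ex{W'U_i}\le\frac M\theta\,\ex{We^{-\theta Q_i}}+\bigl(\ex{A_\Sigma^2}\ex{U_\Sigma^2}\bigr)^{1/2}\longrightarrow0 .
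\]
Summing over $i$ gives $\T\to0$. \qed

\end{document}
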